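# Multi-Class Classification from Triplet Comparison Data at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Cui et al. (2020) showed that triplet comparisons suffice to train a binary classifier. Their estimation error bound assumes a known class prior and diverges as the classes become balanced. We prove a bound for *any number of classes* with *unknown and possibly equal* priors. It holds for any bounded loss, and the model may be misspecified. Let $d$ measure the complexity of the model and $s$ the linear independence of the classes. For a fixed number of classes, none with prior close to one,
$$n=O\left(\frac d{s^4}+\frac d{s^2\epsilon^2}+\frac{\log(2/\delta)}{s^4\epsilon^2}\right)$$
triplets give estimation error $\epsilon$ with probability $1-\delta$, up to an unavoidable renaming of the classes. We prove a matching lower bound for three or more classes when $\epsilon\lesssim s$, and for seven or more classes without this restriction. For two classes, we recover the earlier bound up to an absolute constant without knowing the prior, and we remove its divergence.

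## 1 Introduction

An annotator who cannot name the class of an instance can often still say which of two other instances it resembles more. Such triplet comparisons have long been used to learn metrics (Schultz and Joachims, 2004). Cui et al. (2020) used them to learn a binary classifier with no labeled data. Their main result, Theorem 3 of arXiv:1907.10225, bounds the estimation error by a quantity of order at least
$$\frac{\sqrt d+\sqrt{\log(2/\delta)}}{|\pi_+-\pi_-|\sqrt n},\tag{1}$$
where $\pi_+$ and $\pi_-$ are the known class priors. They left the multi-class case open.

The denominator in (1) comes from breaking each triplet into three separate instances. Under equal priors, every resulting pointwise distribution is the unlabeled marginal, whatever the number of classes. All information about the labels then lies in the dependence *within* a triplet.

**Contributions:** We show that this dependence determines the classification risk, and we find how many triplets are needed to use it.

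- We construct a weighted empirical risk for $K\ge2$ classes and bound the estimation error of its minimizer (Theorem 2). It needs no labels, no priors, and no instances that belong to one class with certainty.
- We prove that, for fixed $K$, the resulting sample size is optimal jointly in $d$, $s$, $\epsilon$ and $\delta$, with no logarithmic gap, in the ranges given in the abstract (Theorem 3).
- For $K=2$, we give a bound with no separation assumption that contains (1) up to an absolute constant and stays informative at equal priors (Theorem 4).

## 2 Related Work

Rewriting the binary risk through pointwise distributions is a common approach to similarity and tuple data (Bao et al., 2018; Shimada et al., 2021; Huang et al., 2025). Bao et al. (2022) handled balanced binary classes with *pairwise* labels at rate $n^{-1/4}$. Section 5.2 adapts their product identity and their use of the majority class. With three or more classes, pairwise labels alone no longer suffice (Section 4.2).

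Zhang et al. (2020) studied maximum likelihood for multi-class triplets and noted that it can be consistent at most up to a permutation. Wei et al. (2023) rewrote the multi-class risk with weights that depend on the true posterior, which they replace by the output of the current model. To our knowledge, no finite-sample estimation error bound was available for this problem.

Our tools come from latent-variable models. Identification from three views and joint diagonalization of moment matrices are well established (Allman et al., 2009; Anandkumar et al., 2012; Bonhomme et al., 2016). Steinhardt and Liang (2016) used such moments to estimate a risk up to permutation, with an unspecified polynomial dependence on a smallest singular value. For two-state hidden Markov models, Abraham et al. (2023) select a separating function on an independent sample, and obtain density estimation rates with a two-term shape similar to (6) below. We also use the barycentric spanners of Awerbuch and Kleinberg (2008).

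The step specific to triplets is Theorem 1. Recovering mixture weights by one more matrix inversion, as is usual, would give a factor $s^{-3}$. The comparison rule ties the weights to the components, and this yields the optimal factor $s^{-2}$.

## 3 Learning a Multi-Class Classifier from Triplet Comparison Data

We fix notation, compute the moments of a triplet, and then turn those moments into a risk estimator.

### 3.1 Preliminary

Let $(x,y)$ have distribution $p$ on $\mathcal X\times[K]$. Put $\pi_k=p(y=k)$ and $\beta=1-\max_k\pi_k$. For $g:\mathcal X\to[0,1]$, define $\nu(g)\in\mathbb R^K$ by
$$\nu_k(g)=\mathbb E[g(x)\mathbb 1\{y=k\}].$$

Let $\mathcal F$ be a model, and scale the loss so that $\ell_{f,k}(x)=\ell(f(x),k)$ lies in $[0,1]$. If output $k$ is read as class $\sigma(k)$, for a permutation $\sigma$, the risk and the estimation error are
$$R_\sigma(f)=\sum_k\nu_{\sigma(k)}(\ell_{f,k}),\qquad \mathcal E_\sigma(f)=R_\sigma(f)-\inf_{f'\in\mathcal F}R_\sigma(f').$$
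The ordinary risk is $R_{\rm id}$. If the model and loss are symmetric in the classes, the infimum does not depend on $\sigma$.

Let $\mathcal G$ be a class of $[0,1]$-valued functions containing the constant $1$ and every $\ell_{f,k}$. We take it to be countable to avoid questions of measurability. We assume that, for some $d\ge1$, every $m$ and every distribution on $\mathcal X$,
$$\mathfrak R_m(\mathcal G):=\mathbb E\sup_{g\in\mathcal G}\frac1m\sum_{i=1}^m\varsigma_i\,g(x_i)\le\sqrt{d/m},\tag{A}$$
where the $\varsigma_i$ are independent uniform signs. The assumptions of Cui et al., a $\rho$-Lipschitz loss and $\mathfrak R_m(\mathcal F)\le C_{\mathcal F}/\sqrt m$, give (A) with $\sqrt d=\rho C_{\mathcal F}+2$ (Appendix F).

The *separation* of the classes is
$$s=\min_{\|v\|_2=1}\ \sup_{g\in\mathcal G}|v^\top\nu(g)|\ \le1.$$
It is positive exactly when $\nu_1,\dots,\nu_K$ are linearly independent as functions on $\mathcal G$. The classes may overlap everywhere. For the zero-one loss, it is enough that some classifier in the model has an invertible confusion matrix.

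Below, $\|\cdot\|$ is the Euclidean or operator norm and $\sigma_{\min}$ is the smallest singular value. The letter $\kappa$ denotes a quantity bounded by a universal polynomial in $K$ and $1/\beta$. Its value may change between occurrences.

### 3.2 Generation Process of Triplet Comparison Data

Three labeled instances are drawn independently from $p$. The annotator flags the triplet when the first instance matches the third but not the second:
$$z=\mathbb 1\{y_a=y_c\ne y_b\}.$$
We observe $n$ independent copies of $(x_a,x_b,x_c,z)$. For $K=2$ this is the process of Cui et al. For general $K$ it is that of Wei et al., with the last two instances interchanged. Renaming the classes does not change the law of the data, so without side information a guarantee can hold only for some $\sigma$.

**Lemma 1.** *For $g,g',g''\in\mathcal G$,*
$$\mathbb E[z\,g(x_a)g'(x_b)g''(x_c)]=\sum_{k\ne l}\nu_k(g)\nu_l(g')\nu_k(g'').$$
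*In particular, with $\Pi=\operatorname{diag}(\pi)$,*
$$S(g,g'):=\mathbb E[z\,g(x_a)g'(x_c)]=\nu(g)^\top(I-\Pi)\nu(g').\tag{2}$$

Appendix A contains the calculation.

Fix $\phi_0=1$ and $\phi_1,\dots,\phi_{2K}\in\mathcal G$, and put $\Theta_{kj}=\nu_k(\phi_j)$. Then $\Theta$ lies in the compact set $\mathcal T$ of matrices in $[0,1]^{K\times(2K+1)}$ whose column $0$ sums to one. The observable moments $\mathbb E[\phi_j(x_a)]$ and $\mathbb E[z\,\phi_h(x_a)\phi_i(x_b)\phi_j(x_c)]$ equal
$$\mu_j(\Theta)=\sum_k\Theta_{kj},\qquad T_{hij}(\Theta)=\sum_{k\ne l}\Theta_{kh}\Theta_{li}\Theta_{kj}.$$
Write $\Psi(\Theta)=(\mu(\Theta),T(\Theta))$. This map can be inverted stably, with no gap between the priors.

**Theorem 1.** *Let $\Theta,\Theta'\in\mathcal T$ and $\beta,\lambda\in(0,1]$. Suppose that column $0$ of $\Theta$ has entries at most $1-\beta$, and that columns $1,\dots,K$ form a matrix $N$ with $\sigma_{\min}(N)^2\ge\lambda$. Then some permutation $\sigma$ satisfies*
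$$\max_{k,j}|\Theta'_{kj}-\Theta_{\sigma(k)j}|\le\frac\kappa\lambda\,\|\Psi(\Theta')-\Psi(\Theta)\|_\infty.\tag{3}$$

We prove this in Appendix B.

### 3.3 Risk Estimator for Triplet Comparison Data

Applying Theorem 1 uniformly over $\mathcal G$ would multiply $\sqrt{d/n}$ by $s^{-2}$. We instead apply it to a few selected functions and extend linearly to the others.

Split the data into two halves of size $m=\lfloor n/2\rfloor$. Let $\hat S$ be the empirical version of $S$ on the first half.

1. Choose $u=(u_1,\dots,u_K)\in\mathcal G^K$ so that $\sigma_{\min}\big([\hat S(u_i,u_j)]_{ij}\big)$ is at least half its supremum.
2. Put $\hat b(g)=(\hat S(g,u_j))_{j\in[K]}$. Choose $g_1,\dots,g_K\in\mathcal G$ so that $|\det\hat B|$ is at least half its supremum, where $\hat B=[\hat b(g_1),\dots,\hat b(g_K)]$. If $\hat B$ is singular, stop and return any classifier.
3. Take $\phi=(1,u_1,\dots,u_K,g_1,\dots,g_K)$ and compute the empirical moments $\hat\Psi$ on the second half. Let $\hat\Theta$ minimize $\|\Psi(\cdot)-\hat\Psi\|_\infty$ over $\mathcal T$. Call its column $0$ $\hat\pi$ and its last $K$ columns $\hat V$.
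4. Put $\hat\nu(g)=\hat V\hat B^{-1}\hat b(g)$, and let $\hat f$ minimize $\hat R(f)=\sum_k\hat\nu_k(\ell_{f,k})$ over $\mathcal F$.

The last objective is a weighted empirical risk:
$$\hat R(f)=\frac1m\sum_{i=1}^m\sum_{k=1}^Kw_{ik}\,\ell(f(x_{a,i}),k),\qquad w_i=z_i\hat V\hat B^{-1}u(x_{c,i}).\tag{4}$$
The procedure uses none of $\pi$, $s$, $d$ or $\delta$. If (4) is minimized only approximately, the optimization error adds to the bounds below.

## 4 Estimation Error Bound

### 4.1 Upper Bound

**Theorem 2.** *Assume (A) and $s>0$. Let $\delta\in(0,1)$ and $L=\log(2/\delta)$. If $n\ge\kappa(d+L)/s^4$, then with probability at least $1-\delta$ there is a permutation $\sigma$ such that*
$$\max_k|\hat\pi_k-\pi_{\sigma(k)}|\le\frac\kappa{s^2}\sqrt{\frac Ln},\tag{5}$$
$$\max_k\sup_{g\in\mathcal G}|\hat\nu_k(g)-\nu_{\sigma(k)}(g)|\le\varepsilon_n:=\kappa\left(\frac1s\sqrt{\frac dn}+\frac1{s^2}\sqrt{\frac Ln}\right),\tag{6}$$
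*and $\mathcal E_\sigma(\hat f)\le2K\varepsilon_n$. In particular, the estimation error is at most $\epsilon\in(0,1]$ once*
$$n\ge\kappa\left(\frac d{s^4}+\frac d{s^2\epsilon^2}+\frac L{s^4\epsilon^2}\right).\tag{7}$$

The proof is in Appendix C. No difference of priors appears in the bound.

### 4.2 Lower Bound

Each term of (7) is needed, even if the priors are known and the model contains the Bayes classifier.

**Theorem 3.** *For each $K\ge3$ there is $c>0$ with the following property. For every $d\ge1/c$, there is a finite model $\mathcal F$ whose zero-one losses, together with $1$, form a class $\mathcal G$ satisfying (A) and the statement below.*

*Let $s,\epsilon,\delta\in(0,c]$, and suppose that $K\ge7$ or $\epsilon\le cs$. Suppose a learner attains $\min_\sigma\mathcal E_\sigma\le\epsilon$ with probability at least $1-\delta$ for every distribution with uniform priors and separation at least $s$. Then its sample size satisfies*
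$$n\ge c\left(\frac d{s^4}+\frac d{s^2\epsilon^2}+\frac{\log(2/\delta)}{s^4\epsilon^2}\right).$$

Appendix D gives the construction and the proof.

For fixed $K\ge7$ and a fixed small $\delta$, the two theorems reveal an abrupt transition. With fewer than $cd/s^4$ triplets, the worst-case error is a constant. With a constant factor more, it is already $O(s+d^{-1/2})$.

The construction has two further consequences. For $K\ge3$, no learner is consistent from pairwise labels $\mathbb 1\{y=y'\}$ alone, even when $s>0$. For $K\ge7$, no learner is consistent from triplets if the condition $s>0$ is dropped.

## 5 On Class Prior

### 5.1 Naming the Classes

Cui et al. name their two classes by assuming that the majority class is known. Inequality (5) extends this to $K$ classes.

**Corollary 1.** *In Theorem 2, suppose also that $\pi_k-\pi_{k+1}\ge\Delta>0$ for all $k<K$ and that $n\ge\kappa L/(s^4\Delta^2)$. If the rows of $\hat\Theta$ are sorted by decreasing $\hat\pi_k$, the conclusions hold with $\sigma={\rm id}$.*

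See the end of Appendix C for the proof. The gap $\Delta$ thus enters only through an additive cost that involves neither $d$ nor $\epsilon$.

### 5.2 Two Classes

Let the labels be $\pm$, with $\pi_->0$ and $\Delta=\pi_+-\pi_-\ge0$. Write $P_\pm g=\mathbb E[g(x)\mid y=\pm]$ and $\gamma=\sup_{g\in\mathcal G}|P_+g-P_-g|$.

Let $n_2$ be the number of flagged triplets and $\hat A(g,g')$ the average of $g(x_a)g'(x_b)$ over them. Put $\hat U(g)=\hat A(g,1)+\hat A(1,g)$. With one extra index $\star$, define
$$\begin{aligned}\hat H(g,g')&=\hat U(g)\hat U(g')-2\hat A(g,g')-2\hat A(g',g),\\ \hat H(g,\star)=\hat H(\star,g)&=\hat A(g,1)-\hat A(1,g),\\ \hat H(\star,\star)&=1-4n_2/n.\end{aligned}$$
Let $\hat D:\mathcal G\cup\{\star\}\to[-1,1]$ minimize $\sup_{i,j}|\hat D(i)\hat D(j)-\hat H(i,j)|$ subject to $\hat D(\star)\ge0$. A minimizer exists by compactness and lower semicontinuity in the product topology. Set
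$$\hat P_\pm g=\tfrac12\big(\hat U(g)\pm\hat D(g)\big),\qquad\hat\pi_\pm=\tfrac12\big(1\pm\hat D(\star)\big),$$
and let $\hat f$ minimize $\sum_{y=\pm}\hat\pi_y\hat P_y\ell_{f,y}$.

**Theorem 4.** *Assume (A), and put $\xi=6\sqrt{d/n_2}+\sqrt{\log(4/\delta)/(2n_2)}$. With probability at least $1-\delta$, either $n_2=0$ or all of the following hold:*

1. *$\min_\sigma\mathcal E_\sigma(\hat f)\le120\,\xi/\max\{\Delta,\gamma,\sqrt\xi\}$;*
2. *$\mathcal E_{\rm id}(\hat f)\le120\,\xi/\Delta$ if $\Delta>0$;*
3. *$\mathcal E_{\rm id}(\hat f)\le120\,\xi/\gamma$ if $\Delta\gamma\ge58\xi$.*

*Parts 2 and 3 also hold for the risk under a known test prior, if that prior replaces $\hat\pi$.*

Appendix E contains the proof.

Part 2 gives the bound of Cui et al. up to an absolute constant without using the value of the prior (Appendix F). Part 3 replaces $\Delta$ by $\gamma$, which need not shrink as the priors become equal. Part 1 covers $\Delta=0$. At equal priors $\gamma\ge s$, so both $s^{-4}$ terms of (7) disappear when $K=2$.

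## 6 Conclusion

Triplet comparisons suffice to learn any number of linearly independent classes with unknown priors. In the ranges of Theorem 3, the required sample size is (7) up to factors depending on $K$.

We have not optimized the dependence on $K$, and we have not shown (7) to be optimal when $3\le K\le6$ and $\epsilon$ is much larger than $s$. Our guarantees are statistical. Steps 1–3 are stated as nonconvex problems, and their computational cost remains to be studied.

## A Proof of Lemma 1

Write $z=\sum_{k\ne l}\mathbb 1\{y_a=k\}\mathbb 1\{y_b=l\}\mathbb 1\{y_c=k\}$ and use the independence of the three labeled instances. For (2), take the middle function to be $1$ and note that $\sum_{l\ne k}\pi_l=1-\pi_k$. ∎

## B Proof of Theorem 1

Let $\pi$ be column $0$ of $\Theta$, and let $\Gamma_j$ be the diagonal matrix formed from column $j$. Primes mark the same objects for $\Theta'$. Put
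$$M=N'N^{-1},\qquad e=\frac K\lambda\|\Psi(\Theta')-\Psi(\Theta)\|_\infty.$$
If $e>\beta/2$, then (3) holds with $\kappa=2K/\beta$, because all entries lie in $[0,1]$. So assume $e\le\beta/2$.

With $h,i$ ranging over $[K]$, and $\mathbf 1$ the all-ones vector,
$$(\mu_i)_i=N^\top\mathbf 1,\qquad(T_{hji})_{h,i}=N^\top(\mu_jI-\Gamma_j)N,\qquad(T_{0hi})_{h,i}=N^\top(\mathbf 1\mathbf 1^\top-I)\Gamma_0N.$$
Subtract these from their primed versions. Multiply on the left by $N^{-\top}$ and, for the matrices, on the right by $N^{-1}$. For every $j$ this gives
$$\|M^\top\mathbf 1-\mathbf 1\|\le e,\tag{8}$$
$$\|M^\top(\mu'_jI-\Gamma'_j)M-(\mu_jI-\Gamma_j)\|\le e,\tag{9}$$
$$\|M^\top(\mathbf 1\mathbf 1^\top-I)\Gamma'_0M-(\mathbf 1\mathbf 1^\top-I)\Gamma_0\|\le e.\tag{10}$$

**$M$ is well conditioned.** Since $\mu_0=\mu'_0=1$, inequality (9) with $j=0$ gives
$$M^\top M\succeq M^\top(I-\Gamma'_0)M\succeq(\beta/2)I.$$
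For the other direction, let $r=Mv$ with $\|v\|=1$. The same inequality gives $\sum_k(1-\pi'_k)r_k^2\le2$. If $k^*$ maximizes $\pi'_k$, every other $\pi'_k$ is at most $1/2$, so $\sum_{k\ne k^*}r_k^2\le4$. By (8), $|\mathbf 1^\top r|\le\sqrt K+1$, and hence $|r_{k^*}|\le4\sqrt K$. Therefore
$$\|M\|\le5\sqrt K,\qquad\|M^{-1}\|\le\sqrt{2/\beta}.$$
Write $X\approx Y$ when $\|X-Y\|\le\kappa e$. This relation is preserved under multiplication by any matrix of norm at most $\kappa$, including $M$, $M^{-1}$ and their transposes.

**$M$ is nearly orthogonal.** Subtracting (10) from (9) with $j=0$ yields
$$M^\top M-M^\top\mathbf 1\,\pi'^\top M\approx I-\mathbf 1\pi^\top.$$
By (8), the symmetric matrix $G=M^\top M-I$ then satisfies $G\approx\mathbf 1(M^\top\pi'-\pi)^\top$.

Let $Q=\mathbf 1\mathbf 1^\top/K$. Multiplying by $I-Q$ gives $G\approx QG$, and transposing gives $G\approx GQ$. Thus $G\approx QGQ=tQ$, where $t=\mathbf 1^\top G\mathbf 1/K$ and $|t|\le\kappa$. Using (8) again,
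$$M^\top M\mathbf 1\approx(1+t)\mathbf 1\approx(1+t)M^\top\mathbf 1,$$
so $M\mathbf 1\approx(1+t)\mathbf 1$. It follows that $(1+t)K\approx\mathbf 1^\top M\mathbf 1\approx K$, where the last step is (8). Hence $t\approx0$ and $M^\top M\approx I$.

**Matching the rows.** We have $|\mu'_j-\mu_j|\le e$ and $0\le\mu'_j\le K$. So (9) now gives $M^\top\Gamma'_jM\approx\Gamma_j\approx M^\top M\Gamma_j$, that is, $\Gamma'_jM\approx M\Gamma_j$. Entrywise,
$$|\Theta'_{kj}-\Theta_{lj}|\,|M_{kl}|\le\kappa e\qquad\text{for all }k,l,j.\tag{11}$$
Set to zero all entries of $M$ of modulus less than $\varrho=\sqrt{\beta/2}/(2K)$. This changes $M$ by at most $K\varrho<\sigma_{\min}(M)$ in norm, so the resulting matrix is invertible. Some term in the expansion of its determinant is therefore nonzero. This gives a permutation $\sigma$ with $|M_{k\sigma(k)}|\ge\varrho$ for all $k$. Taking $l=\sigma(k)$ in (11) proves (3). ∎

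## C Proof of Theorem 2 and Corollary 1

**Lemma 2.** *Let $(x_i,x'_i,z_i)$, $i\le m$, be i.i.d. with $z_i\in\{0,1\}$. Under (A), with probability at least $1-\delta/2$,*
$$\sup_{g,g'\in\mathcal G}\Big|\frac1m\sum_iz_ig(x_i)g'(x'_i)-\mathbb E[z\,g(x)g'(x')]\Big|\le\xi_m:=6\sqrt{\frac dm}+\sqrt{\frac{\log(4/\delta)}{2m}}.$$

*Proof.* Write $zgg'=z(g+g')^2/4-z(g-g')^2/4$. The map $r\mapsto zr^2/4$ is $1$-Lipschitz on $[0,2]$ and $\frac12$-Lipschitz on $[-1,1]$. Applying $\rho$-Lipschitz maps coordinatewise multiplies Rademacher complexity by at most $\rho$ (Shalev-Shwartz and Ben-David, 2014, Lemma 26.9). The class of products therefore has complexity at most $3\sqrt{d/m}$.

By symmetrization, each one-sided supremum has expectation at most $6\sqrt{d/m}$. Apply McDiarmid's inequality to each side, with differences $1/m$ and failure probability $\delta/4$. ∎

We also use the *spanner property*. Suppose a bounded set spans $\mathbb R^K$, and $K$ of its vectors have an absolute determinant at least half the supremum. By Cramer's rule, every vector in the set is a combination of these with coefficients in $[-2,2]$.

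**Step 1.** Put $\lambda=\beta s^2/(32K)$. The assumed sample size ensures $K\xi_m\le\lambda$. Work on the event of Lemma 2 for the first half. For every tuple $u\in\mathcal G^K$, the matrices $S_u=[S(u_i,u_j)]$ and $\hat S_u=[\hat S(u_i,u_j)]$ then differ by at most $\lambda$ in norm.

Since $s>0$, the set $\{\nu(g):g\in\mathcal G\}$ spans $\mathbb R^K$. Let $N_*=[\nu(u_1^*),\dots,\nu(u_K^*)]$ be a spanner for it. For every unit vector $v$,
$$s\le2\|N_*^\top v\|_1\le2\sqrt K\,\|N_*^\top v\|.$$
By (2), $\sigma_{\min}(S_{u^*})\ge\beta s^2/(4K)=8\lambda$. The selected tuple $u$ therefore satisfies $\sigma_{\min}(\hat S_u)\ge7\lambda/2$ and $\sigma_{\min}(S_u)\ge\lambda$. With $N=[\nu(u_1),\dots,\nu(u_K)]$, we obtain $N^\top N\succeq S_u\succeq\lambda I$.

**Step 2.** The vectors $\hat b(u_i)$ are the rows of the invertible matrix $\hat S_u$. So $\hat B$ is invertible, and $\alpha(g)=\hat B^{-1}\hat b(g)$ lies in $[-2,2]^K$ for every $g\in\mathcal G$.

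By (2), $\hat b(g)$ is within $\xi_m$ of $N^\top(I-\Pi)\nu(g)$ in each coordinate. Since $\hat b(g)=\sum_j\alpha_j(g)\hat b(g_j)$, it follows that
$$\Big\|\nu(g)-\sum_j\alpha_j(g)\nu(g_j)\Big\|\le\frac{\sqrt K(2K+1)\,\xi_m}{\beta\sqrt\lambda}.\tag{12}$$

**Step 3.** Given the first half, $\phi$ is fixed, and $\hat\Psi$ consists of at most $2(2K+1)^3$ averages of $[0,1]$-valued variables. By Hoeffding's inequality, with probability at least $1-\delta/2$,
$$\|\hat\Psi-\Psi(\Theta)\|_\infty\le\eta:=\sqrt{\frac{\log(8(2K+1)^3/\delta)}{2m}}.$$
The true $\Theta$ belongs to $\mathcal T$, so $\|\Psi(\hat\Theta)-\Psi(\Theta)\|_\infty\le2\eta$. Theorem 1 gives a permutation $\sigma$ with $|\hat\Theta_{kj}-\Theta_{\sigma(k)j}|\le\kappa\eta/\lambda$ for all $k$ and $j$. Column $0$ yields (5).

**Step 4.** We have $\hat\nu_k(g)=\sum_j\alpha_j(g)\hat\Theta_{k,K+j}$. Combining Step 3 with (12),
$$|\hat\nu_k(g)-\nu_{\sigma(k)}(g)|\le\kappa\left(\frac{\xi_m}s+\frac\eta{s^2}\right).$$
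As $s\le1$, this is (6). Consequently $\sup_f|\hat R(f)-R_\sigma(f)|\le K\varepsilon_n$, and $\mathcal E_\sigma(\hat f)\le2K\varepsilon_n$. Solving for $n$ gives (7). ∎

**Proof of Corollary 1.** Permuting rows leaves $\Psi$ unchanged, so the sorted $\hat\Theta$ is still a minimizer. The extra condition on $n$ makes the right side of (5) less than $\Delta/2$. If $k<l$ and $\sigma(k)>\sigma(l)$, we would then have $\hat\pi_k<\hat\pi_l$, contrary to the sorting. Hence $\sigma={\rm id}$. ∎

## D Proof of Theorem 3

In this appendix, implicit constants depend only on $K$, and $\pi$ is the circle constant. We use the following standard facts (Tsybakov, 2009, Chapter 2).

- The two error probabilities of a test sum to at least $1-{\rm TV}$, and to at least $\frac12e^{-{\rm KL}}$.
- ${\rm TV}\le\sqrt{{\rm KL}/2}$ and ${\rm TV}\le\frac12\sqrt{\chi^2}$.
- Assouad's lemma: if laws indexed by $\{\pm1\}^{d'}$ have ${\rm TV}\le1/2$ between neighbors, every estimator of the index has worst-case expected Hamming error at least $d'/4$.

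### D.1 Construction

Identify the labels with $\mathbb Z_K$. For an integer $d'$, let $\mathcal X$ be the disjoint union of
$$\mathcal X_1=\{0,\tfrac12,1,\dots,K-\tfrac12\},\quad\mathcal X_2=\mathbb Z_K,\quad\mathcal X_3=\mathbb Z_K^{2^{d'}},\quad\mathcal X_4=[d']\times\{\pm1\}.$$
Each block has mass $1/4$, spread uniformly.

Let $\mathcal F$ consist of all maps $\mathcal X\to\mathbb Z_K$ whose restriction to $\mathcal X_3$ depends on at most one coordinate. Then $|\mathcal F|\le2^{d'}K^{4K+2d'}$. Massart's bound $\mathfrak R_m(\mathcal G)\le\sqrt{2\log|\mathcal G|/m}$ gives (A) for a choice $d'\asymp d$. Since $d\ge1/c$, we may assume $d'\ge8$.

Put $\psi(r)=\cos(2\pi r/K)$ and $t=8K^2s\le1/2$. The posterior is $p(k\mid x)=(1+h_k(x))/K$, where
$$h_k(x)=\begin{cases}t_1\,\psi(k-x-\vartheta),&x\in\mathcal X_1,\\ t_2\,\psi(2(k-x-\vartheta)),&x\in\mathcal X_2,\\ \frac tK\sum_{j\in\Lambda}\psi(j(k-x_J)),&x\in\mathcal X_3,\\ \zeta\,b\,\omega_i\,(\mathbb 1\{k=0\}-\mathbb 1\{k=1\}),&x=(i,b)\in\mathcal X_4.\end{cases}$$
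The parameters are $|\vartheta|\le1/4$, $J\in[2^{d'}]$, $\zeta\in[0,t]$ and $\omega\in\{\pm1\}^{d'}$. We use two designs.

| Design | Classes | $t_1$ | $t_2$ | $\Lambda$ |
|---|---|---|---|---|
| I | $K\ge3$ | $t$ | $0$ | $\{2,\dots,K-2\}$, empty if $K=3$ |
| II | $K\ge7$ | $1/2$ | $t$ | $\{3,\dots,K-3\}$ |

In both, $|h_k|\le1/2$, $\sum_kh_k=0$, and $h_k$ has mean zero on each block. So the posterior is valid and the priors are uniform. The model contains a Bayes classifier and is closed under renaming. Hence $\mathcal E_\sigma(f)$ is the excess error of $\sigma\circ f$ over the Bayes error.

**Separation.** Let $\|v\|=1$ and $F(x)=\sum_kv_kp(k\mid x)$, so that $v^\top\nu(g)=\mathbb E[gF]$. The indicators of $\{F>0\}$ and $\{F<0\}$ lie in $\mathcal G$. Thus $\sup_g|v^\top\nu(g)|\ge\frac12\mathbb E|F|$.

Write $\mathrm e(r)=e^{2\pi\mathrm ir/K}$ and $\hat v(j)=\sum_kv_k\mathrm e(jk)$. Integrate $F$ against $1$, against $\mathrm e(x)\mathbb 1_{\mathcal X_1}$, against $\mathrm e(2x)\mathbb 1_{\mathcal X_2}$ (in Design II), and against $\mathrm e(jx_J)\mathbb 1_{\mathcal X_3}$ for $j\in\Lambda$. This shows that $\mathbb E|F|$ is at least each of
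$$\frac{|\hat v(0)|}K,\qquad\frac{t_1|\hat v(1)|}{8K},\qquad\frac{t_2|\hat v(2)|}{8K},\qquad\frac{t\,|\hat v(j)|}{4K^2}.$$
Since $|\hat v(-j)|=|\hat v(j)|$, each design covers every frequency. By Parseval's identity, some $|\hat v(j)|$ is at least $1$. The separation is therefore at least $t/(8K^2)=s$.

**Law of the data.** The law of the instances does not depend on the parameters. Write $h^a=h(x_a)$, and likewise $h^b$ and $h^c$. The probability $q=\Pr(z=1\mid x_a,x_b,x_c)$ equals $\sum_kp(k|x_a)p(k|x_c)(1-p(k|x_b))$, so
$$K^3q=K(K-1)+(K-1)\langle h^a,h^c\rangle-\langle h^a,h^b\rangle-\langle h^b,h^c\rangle-\sum_kh^a_kh^b_kh^c_k.\tag{13}$$
Also $1/(8K)\le q\le1/2$. Hence the KL divergence for one triplet between two parameter values is $O(\mathbb E(q-q')^2)$.

Suppose $\zeta=0$. Different blocks use disjoint frequencies, so their vectors $h(x)$ are orthogonal. Within $\mathcal X_1$ and $\mathcal X_2$, the inner products are $\frac K2t_1^2\psi(x-x')$ and $\frac K2t_2^2\psi(2(x-x'))$. *Thus no inner product in (13) depends on $\vartheta$.*

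The cubic term is zero if a point lies in $\mathcal X_4$. Otherwise, in Design II, there are three cases.

- **(a)** No point lies in $\mathcal X_3$. The summand is a trigonometric polynomial in $k-\vartheta$ of degree at most $6<K$. Summing over $k$ leaves only its constant coefficient, which does not depend on $\vartheta$.
- **(b)** One point lies in $\mathcal X_3$ and two lie in $\mathcal X_1$. The product of the latter two factors has frequencies $0$ and $\pm2$, none of which is in $\Lambda$. The term is zero.
- **(c)** In all other cases, at least two points lie in $\mathcal X_2\cup\mathcal X_3$. The term and its derivative in $\vartheta$ are $O(t^2)$.

In Design I, the derivative of the cubic term is $O(t^3)$. So in both designs, when $\zeta=0$,
$$|q_\vartheta-q_{-\vartheta}|=O(t_1t^2|\vartheta|).\tag{14}$$

### D.2 The term $\log(2/\delta)/(s^4\epsilon^2)$

Let $\zeta=0$, fix $J$, and take $\vartheta=\pm\theta$ with $0<\theta\le1/4$. At $0\in\mathcal X_1$, the Bayes label is $0$, with posterior margin $\gtrsim t_1$. At $\frac12\in\mathcal X_1$, it is $1$ under $+\theta$ and $0$ under $-\theta$, with margin
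$$\frac{t_1}K\big(\psi(\tfrac12-\theta)-\psi(\tfrac12+\theta)\big)\gtrsim t_1\theta.$$
Both points have mass $1/(8K)$. So there is $c_0>0$ such that
$$\min_\sigma\mathcal E_\sigma(f)\le c_0t_1\theta\quad\Longrightarrow\quad\big[f(0)\ne f(\tfrac12)\iff\vartheta=+\theta\big].\tag{15}$$

Take $\theta=\epsilon/(c_0t_1)$. This is at most $1/4$ in Design I when $\epsilon/s$ is small enough, and in Design II when $\epsilon$ is small enough. By (15), the learner yields a test with both errors at most $\delta$. By (14), $2\delta\ge\frac12\exp(-O(nt^4\epsilon^2))$. For $\delta\le1/16$, this gives $n\gtrsim\log(2/\delta)/(s^4\epsilon^2)$.

### D.3 The term $d/(s^2\epsilon^2)$

Suppose $\epsilon\le c_1s$ for a small constant $c_1$. Use Design I with $\vartheta=0$, a fixed $J$, and $\zeta=64K\epsilon\le t$. Given the learner's output $f$, put $\hat\omega_i=1$ if $f(i,1)=f(0)$, and $\hat\omega_i=-1$ otherwise. Here $0$ is the point of $\mathcal X_1$.

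If $\mathcal E_\sigma(f)\le\epsilon$, the margin at $0$ forces $\sigma(f(0))=0$. Each wrong $\hat\omega_i$ then contributes at least $\zeta/(8d'K)$ to the excess error, so at most $d'/8$ coordinates are wrong. The expected Hamming error is thus at most $d'/8+\delta d'<d'/4$.

Flipping $\omega_i$ changes $q$ only if the triplet meets $\{i\}\times\{\pm1\}$, which has probability $O(1/d')$. The change is then $O(\zeta t)$, because (13) has no linear term and $|h_k|\le t$. Neighboring laws therefore have KL divergence $O(n\zeta^2t^2/d')$. By Assouad's lemma, this cannot be at most $1/2$ for all neighbors. Hence $n\gtrsim d/(s^2\epsilon^2)$.

### D.4 The term $d/s^4$

Use Design II with $\zeta=0$ and $\vartheta=\pm1/4$. Let $P_0$ be the law of one triplet when $h$ is replaced by zero on $\mathcal X_3$, and let $q_0$ be its flag probability. By case (a), $P_0$ does not depend on $\vartheta$.

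Fix $\vartheta$. Let $q_J$ be the flag probability for coordinate $J$, and $W_J$ the likelihood ratio of one triplet with respect to $P_0$. By orthogonality and cases (b) and (c), $|q_J-q_0|=O(t^2)$. Moreover,
$$\mathbb E_0[W_JW_{J'}]=1+\mathbb E\,\frac{(q_J-q_0)(q_{J'}-q_0)}{q_0(1-q_0)}.$$

Condition on which points lie in $\mathcal X_3$ and on the values of the other points. Then $q_0$ is constant. The difference $q_J-q_0$ has conditional mean zero, since (13) is affine in each of $h^a,h^b,h^c$. It depends only on the $J$-th coordinates, so these differences are conditionally independent for distinct $J$. Thus $\mathbb E_0[W_JW_{J'}]$ equals $1$ for $J\ne J'$ and $1+O(t^4)$ for $J=J'$.

Let $\bar P_\vartheta$ be the law of $n$ triplets when $J$ is drawn uniformly. Then
$$\chi^2(\bar P_\vartheta\,\|\,P_0^{\otimes n})\le2^{-d'}\exp(O(nt^4)).$$
If $nt^4/d'$ is below a small constant, this is at most $2^{-d'/2}\le1/16$ for both signs of $\vartheta$. Then ${\rm TV}(\bar P_{1/4},\bar P_{-1/4})\le1/4$, and the errors of any test sum to at least $3/4$. But for $\epsilon\le c_0/8$, (15) gives a test whose errors sum to at most $2\delta$. Hence $n\gtrsim d/s^4$.

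### D.5 Combining the bounds

If $\epsilon\le c_1s$, then $d/s^4\lesssim d/(s^2\epsilon^2)$, and D.2 and D.3 prove the theorem. If $\epsilon>c_1s$ and $K\ge7$, then $d/(s^2\epsilon^2)\lesssim d/s^4$, and D.2 and D.4 prove it. ∎

For the two consequences stated in Section 4.2, take $\zeta=0$ and $\vartheta=\pm1/4$. The probability $\Pr(y=y'\mid x,x')=K^{-2}(K+\langle h(x),h(x')\rangle)$ does not depend on $\vartheta$, so (15) rules out consistency from pairs. Statement (15) also holds in Design II with $h=0$ on $\mathcal X_3$, where both signs give the same triplet law $P_0$. This rules out consistency from triplets over all distributions.

## E Proof of Theorem 4

Let $D(g)=P_+g-P_-g$, $D(\star)=\Delta$ and $U(g)=P_+g+P_-g$. Since $\Pr(z=1)=\pi_+\pi_-$, Lemma 1 gives
$$A(g,g'):=\mathbb E[g(x_a)g'(x_b)\mid z=1]=\pi_+P_+g\,P_-g'+\pi_-P_-g\,P_+g'.$$
Expanding, we find
$$A(g,1)+A(1,g)=U(g),\qquad A(g,1)-A(1,g)=\Delta D(g),$$
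$$U(g)U(g')-2A(g,g')-2A(g',g)=D(g)D(g'),\qquad1-4\pi_+\pi_-=\Delta^2.$$

Given the flags, the flagged triplets are i.i.d. Apply Lemma 2 to them, and Hoeffding's inequality to $n_2/n$. With probability at least $1-\delta$, either $n_2=0$, or both $\sup|\hat A-A|\le\xi$ and $|n_2/n-\pi_+\pi_-|\le\xi$. In the latter case $\sup|\hat U-U|\le2\xi$ and $|\hat H(i,j)-D(i)D(j)|\le12\xi$. As $D$ is feasible,
$$|\hat D(i)\hat D(j)-D(i)D(j)|\le e:=24\xi\qquad\text{for all }i,j.$$

Put $v=\hat D-D$ and $v'=\hat D+D$. The last inequality says $|v_iv'_j+v_jv'_i|\le2e$, and in particular $|v_iv'_i|\le e$. The two numbers $v_iv'_j$ and $v_jv'_i$ thus have a sum of modulus at most $2e$ and a product of modulus at most $e^2$. So $r=|v_iv'_j|$ satisfies $r^2\le2er+e^2$, which gives
$$\|v\|_\infty\|v'\|_\infty\le(1+\sqrt2)e\le58\xi.\tag{16}$$

We have $|\hat P_\pm g-P_\pm g|\le\xi+\|v\|_\infty/2$. Hence $\hat f$ has estimation error at most $2\xi+\|v\|_\infty$ for the risk with class weights $\hat\pi$. Replacing $\hat\pi$ by $\pi$ changes a difference of two risks by at most $\|\hat\pi-\pi\|_1\le\|v\|_\infty$. This last step is unnecessary for a known test prior. Swapping the classes negates $D$ and fixes $U$, so
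$$\mathcal E_{\rm id}(\hat f)\le2\xi+2\|v\|_\infty,\qquad\mathcal E_{\rm swap}(\hat f)\le2\xi+2\|v'\|_\infty.$$

All claims are trivial if $\xi>1$. Otherwise they follow from (16):

1. The larger of the two norms is at least $\|D\|_\infty=\max\{\Delta,\gamma\}$. The smaller is therefore at most $58\xi/\max\{\Delta,\gamma\}$, and it is also at most $\sqrt{58\xi}$.
2. Since $v'(\star)\ge\Delta$, we have $\|v\|_\infty\le58\xi/\Delta$.
3. If $\Delta\gamma\ge58\xi$, the previous line gives $\|v\|_\infty\le\gamma$. Then $\|v'\|_\infty\ge2\gamma-\|v\|_\infty\ge\gamma$, so $\|v\|_\infty\le58\xi/\gamma$. ∎

## F Comparison with the Bound of Cui et al.

**Assumptions.** For $K=2$, take $\mathcal G$ to be the union of $\{1\}$ and the two loss classes. By contraction, each of the three Rademacher suprema has mean at most $\rho C_{\mathcal F}/\sqrt m$. By bounded differences, each has variance at most $1/m$. Their maximum thus has mean at most $(\rho C_{\mathcal F}+\sqrt3)/\sqrt m$, which gives (A).

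**Size of the bound.** With the loss scaled to $[0,1]$, their bound is $2\rho C_{\mathcal F}/\sqrt n+\sqrt{\log(2/\delta)/(2n)}$ times a coefficient. Their $n$ is a sample size used for each of three pointwise datasets, one of which has $n_2$ elements. So it is at most $n_2$.

The three pointwise densities are $\frac{1+e_i}2p_++\frac{1-e_i}2p_-$, where
$$e_1=\Delta,\qquad e_2=\Delta\,\frac{1+\pi_+\pi_-}{1-\pi_+\pi_-},\qquad e_3=-\Delta.$$
In particular $|e_i|\le5\Delta/3$. Their coefficient is a convex combination of the $\ell_1$ norms of the two rows of a left inverse of this mixing matrix. Each such row $r$ satisfies $|\sum_ir_ie_i|=1$, so the coefficient is at least $3/(5\Delta)$. Part 2 of Theorem 4 is therefore at most an absolute constant times their bound.
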